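# Splitting positivity between counterfactual worlds: minimax limits for sign-preserving longitudinal effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulative cross-world weighted effects (McClean and Díaz, 2025) aim to reflect individual treatment effects while using time-varying weights to escape positivity violations. We study how far any method can go toward this aim, for binary treatments and a bounded outcome under sequential randomization. *Null preservation* forbids reporting an effect when always and never treating give every subject the same outcome. *Sign preservation* forbids reporting a benefit when no treatment helps anyone. Suppose the number of timepoints is fixed and the propensity scores obey polynomial tail bounds. These give each later timepoint a severity in each of the two arms defined by the first treatment. We show that the minimax detectable effect of the first treatment, over monotone alternatives, has order $n^{-1/2}$, $(\log n/n)^{1/2}$ or $n^{-1/(1+M)}$ as $M<1$, $M=1$ or $M>1$. Under null preservation, $M$ is the larger of the two arms' total severities. Under sign preservation, each timepoint need be charged to only one arm, and $M$ is the larger total under the best such assignment. The lower bounds hold even with a homogeneous effect and perfect overlap outside an arbitrarily small subpopulation. The matching tests use known propensity scores. For bounded propensity scores and discrete covariates, we also find the exact minimax efficiency bounds at laws with no effect. For symmetric logistic designs with iid covariates, we find the exact exponential growth of the required sample size with the number of timepoints.

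## 1 Introduction

With a single treatment, positivity violations can be handled by changing the target population. Trimming and overlap weighting discount subjects who could not have received both treatments, and the result is still an average of individual effects (Crump et al., 2009; Li et al., 2018). If the effect is homogeneous, a small group with poor overlap does little harm. In longitudinal data, the covariates that signal poor overlap may themselves respond to earlier treatment, and it is less clear what can be saved.

One approach changes the intervention. Incremental interventions (Kennedy, 2019) and flip interventions (McClean et al., 2025) give effects that are identified without positivity. However, their contrasts mix the effect of a treatment on the outcome with its effect on later treatments. Miles (2023) raised a related concern about interventional effects in mediation.

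McClean and Díaz (2025) therefore proposed the cumulative cross-world weighted effect. For the always-treated and never-treated regimes it has the form

$$
\mathbb E\big[\Omega\,\{Y(\bar 1)-Y(\bar 0)\}\big], \tag{1}
$$

where $\Omega\ge0$ is a product of functions of the propensity scores along both counterfactual histories. They call this effect mechanism-relevant, and support the description with a null preservation property and a sign property (their Propositions 1 and 2). They seek root-$n$ inference for it without positivity. We ask what such properties cost when the estimand and estimator may be chosen freely.

The closest lower bounds concern a fixed target. Weak overlap slows inference for an average effect or policy value (Khan and Tamer, 2010; Ma and Wang, 2020), and Ma et al. (2022) determine the minimax risk for a bandit policy with known propensity scores. Susmann et al. (2025) bound the average effect without overlap. These results do not rule out a better choice of estimand. Bugni et al. (2024) study sign preservation for regression estimands when other actions follow a treatment, but without time-varying confounding.

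### 1.1 Our contributions

Throughout, treatments are binary, outcomes are bounded, and strong sequential randomization holds. Our lower bounds allow the whole covariate and treatment distribution to be known. Our tests and estimators use known propensity scores.

Informally, timepoint $t$ has severity $\theta_t$ if, among subjects who start on treatment, the propensity for treatment at $t$ falls below order $v^{\theta_t}$ with probability $O(v)$. Define $\theta_t'$ likewise for withholding treatment among subjects who start untreated. Let

$$
M_{\rm pair}=\max\Big\{\sum_{t=2}^T\theta_t,\ \sum_{t=2}^T\theta'_t\Big\},\qquad
M_{\rm sign}=\min_{S\subseteq\{2,\dots,T\}}\max\Big\{\sum_{t\in S}\theta_t,\ \sum_{t\notin S}\theta'_t\Big\}. \tag{2}
$$

Our main result, Theorem 1, shows that for fixed $T$ these numbers determine the minimax rates for detecting an effect of the first treatment under null and sign preservation, respectively. The second rate is attained by *complementary flips*: one world enforces treatment on $S$, and the other withholds it outside $S$. Thus the two worlds can divide the positivity requirement between them, and no test improves on the rate given by the best division.

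The lower bounds hold for a homogeneous effect, with identical covariate distributions in the two arms and poor overlap confined to an arbitrarily small group. This is the situation in which trimming works best at baseline. As a by-product, the construction shows that (1) is not identified in general.

Two further results describe the dependence on the number $m=T-1$ of later timepoints.

- For discrete covariates and bounded later propensity scores, Theorem 2 gives the exact minimax efficiency bound at laws with no effect, over normalized differentiable estimands. It also constructs an optimal estimand. With a balanced first treatment and later scores in $[\varepsilon,1-\varepsilon]$, for fixed $\varepsilon<1/2$, the bound is $\varepsilon^{-m}$ under null preservation. Under sign preservation it has order $\sqrt m\,\{4\varepsilon(1-\varepsilon)\}^{-m/2}$.
- For a balanced first treatment and iid, symmetric, integrable logit propensity scores, Theorem 3 gives sharp sample size thresholds. Up to subexponential factors, they satisfy $n_{\rm pair}=2^m n_{\rm sign}^2$.

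### 1.2 Structure of the paper

Section 2 gives the setup. Section 3 defines the two requirements and introduces complementary flips. Section 4 gives the minimax rates, Section 5 treats efficiency and long follow-up, and Section 6 discusses limitations. Proofs are in the appendix.

### 1.3 Mathematical notation

We write $\mathbb P_n$ for a sample average, $\mathrm{TV}$ for total variation distance, and $\chi^2(Q,P)=\int(dQ/dP-1)^2dP$. We use $a\wedge b$ for a minimum, and $a\asymp b$ when $a/b$ is bounded away from zero and infinity. Binary vectors are ordered coordinatewise. For $v\in(0,1)$ we set $v^\infty=0$.

## 2 Setup for longitudinal data

We observe $n$ iid copies of $Z=(X_1,A_1,\dots,X_T,A_T,Y)$, where $T\ge2$ and $A_t\in\{0,1\}$. Overbars denote histories, underbars denote futures, and $H_t=(\bar X_t,\bar A_{t-1})$. Let $\mathcal T=\{2,\dots,T\}$ and $m=T-1$. Fix versions of

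$$
p_t(a\mid H_t)=\mathbb P(A_t=a\mid H_t),\qquad \pi_t=p_t(1\mid H_t),\qquad e=\pi_1 .
$$

The *design* is the law of $(\bar X_T,\bar A_T)$, and the two *arms* are $\{A_1=1\}$ and $\{A_1=0\}$.

We use the nonparametric structural equation model of McClean and Díaz (2025):

$$
X_t=f_{X,t}(A_{t-1},H_{t-1},U_{X,t}),\qquad A_t=f_{A,t}(H_t,U_{A,t}),\qquad Y=f_Y(A_T,H_T,U_Y).
$$

The function $f_Y$ takes values in $[0,1]$. We write $Y(\bar a)=Y(a,b)$ for the potential outcome under first treatment $a$ and later treatments $b\in\{0,1\}^{\mathcal T}$.

### 2.1 Causal assumptions

**Assumption 1** (Strong sequential randomization). For each $t$, $U_{A,t}$ is independent of $(\underline U_{X,t+1},\underline U_{A,t+1},U_Y)$ given $H_t$.

A *causal model* always means a structural model satisfying Assumption 1.

A *regime* $d$ fixes the first treatment at a value $a$. At each $t\in\mathcal T$ it treats if $V_t\le q_t(1\mid h_t)$, where $h_t$ is the history under the regime, $q_t$ is a treatment kernel, and the $V_t$ are external iid uniform variables. Define

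$$
R_{d,t}=\prod_{s=2}^t\frac{q_s(A_s\mid H_s)}{p_s(A_s\mid H_s)},\qquad R_d=R_{d,T}.
$$

We call $d$ *supported* if, for each $t\in\mathcal T$, $q_t(\cdot\mid H_t)\ll p_t(\cdot\mid H_t)$ almost surely on $\{A_1=a,\ R_{d,t-1}>0\}$. We use the following form of the g-formula (Robins, 1986).

**Lemma 1.** *For any causal model, any regime $d$ starting with $a$, and any bounded $\phi\ge0$,*

$$
\mathbb E\{\mathbb 1(A_1=a)R_d\,\phi(X_1,Y)\}\le\mathbb E\big[p_1(a\mid X_1)\,\phi\{X_1,Y(d)\}\big].
$$

*Equality holds if $d$ is supported.*

## 3 Null-preserving and sign-preserving effects

Consider three sets of causal models:

- $\mathcal N_{\rm pair}$: $Y(\bar1)=Y(\bar0)$ almost surely.
- $\mathcal N_{\rm sign}$: $\bar a\mapsto Y(\bar a)$ is almost surely nonincreasing, so that no treatment helps anyone.
- $\mathcal A(\delta)$: $\bar a\mapsto Y(\bar a)$ is almost surely nondecreasing, and $\mathbb E\{Y(1,b)-Y(0,b)\mid X_1\}\ge\delta$ for every $b$.

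An estimand is *null preserving* if it vanishes on $\mathcal N_{\rm pair}$. It is *sign preserving* if it is nonpositive on $\mathcal N_{\rm sign}$ and nonnegative whenever $Y(\cdot)$ is almost surely nondecreasing. Here monotone treatment response (Manski, 1997) serves as a criterion for judging estimands. Every effect of the form (1) has both properties.

A valid confidence interval for an estimand with either property gives a test of the corresponding null. Lower bounds for tests therefore apply to every choice of weights, including weights chosen from the data.

For $S,S'\subseteq\mathcal T$, let $d_S^+$ start with treatment and enforce treatment on $S$. Let $d_{S'}^-$ start without treatment and withhold it on $S'$. At all other timepoints, both regimes use $q_t=p_t$. For any regimes $d^+$ and $d^-$ starting with $1$ and $0$, define

$$
\Delta(d^+,d^-)=\mathbb E\big[e(1-e)\{Y(d^+)-Y(d^-)\}\big].
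$$

By Lemma 1, this is identified when both regimes are supported. We call $\Delta(d_S^+,d^-_{\mathcal T\setminus S})$ a *complementary flip effect*.

**Proposition 1.** *If $S\cup S'=\mathcal T$, then $\Delta(d_S^+,d_{S'}^-)$ is sign preserving and is at least $\delta\,\mathbb E\{e(1-e)\}$ on $\mathcal A(\delta)$. If $S=S'=\mathcal T$, it is also null preserving.*

### 3.1 Benefits and drawbacks

These regimes are flip interventions in the sense of McClean et al. (2025), with flipping probabilities zero or one. Choosing complementary sets orders the two treatment sequences for every subject, however the covariates differ between worlds. Each timepoint then requires positivity in only one arm and one direction.

The drawback is that a complementary flip effect need not be a weighted average of $Y(\bar1)-Y(\bar0)$. It protects the direction of the conclusion when effects are monotone. The next section compares its cost with that of null preservation.

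## 4 Detection under positivity violations

For an event $E$ determined by $H_t$, let

$$
\mathbb P_{\bar a_{t-1}}(E)=\mathbb E\left\{\frac{\mathbb 1(\bar A_{t-1}=\bar a_{t-1})\,\mathbb 1_E}{\prod_{s=2}^{t-1}p_s(A_s\mid H_s)}\right\}.
$$

This is the identified probability that a subject starts with $a_1$ and, if made to follow $\bar a_{t-1}$, stays within the support of the data and has a history in $E$.

**Assumption 2** (Tail severities). There are $\theta_t,\theta'_t\in[0,\infty]$ and $C\ge4$ such that $\mathbb E\{e(1-e)\}\ge1/C$ and, for all $t\in\mathcal T$, $\bar a_{t-1}$ and $v\in(0,1)$,

$$
\mathbb P_{\bar a_{t-1}}\big(\pi_t<v^{\theta_t}/C\big)\le Cv\ \text{ if }a_1=1,\qquad
\mathbb P_{\bar a_{t-1}}\big(1-\pi_t<v^{\theta'_t}/C\big)\le Cv\ \text{ if }a_1=0 .
$$

Severity zero is strict positivity in the relevant direction. Infinite severity imposes no restriction and so allows structural violations. The assumption also allows baseline violations and arbitrary dependence across timepoints.

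### 4.1 Minimax rates

Fix $\alpha\in(0,1/2)$. Let $\delta_n(\mathcal N)$ be the infimum of $\delta\in(0,1]$ for which some test of $\mathcal N$ against $\mathcal A(\delta)$ has both error probabilities at most $\alpha$, uniformly over models satisfying Assumption 2 with the given constants. Tests may use the functions $\pi_1,\dots,\pi_T$. Set $\delta_n(\mathcal N)=1$ if there is no such $\delta$. For $n\ge2$, define

$$
r_n(M)=\begin{cases}n^{-1/2},&M<1,\\ (\log n/n)^{1/2},&M=1,\\ n^{-1/(1+M)},&1<M<\infty,\\ 1,&M=\infty.\end{cases}
$$

**Theorem 1** (Minimax rates). *With $M_{\rm pair}$ and $M_{\rm sign}$ as in (2),*

$$
\delta_n(\mathcal N_{\rm pair})\asymp r_n(M_{\rm pair}),\qquad \delta_n(\mathcal N_{\rm sign})\asymp r_n(M_{\rm sign}).
$$

*The constants depend only on $T,\alpha,C$ and the severities. The rates are unchanged if the exogenous variables are also assumed mutually independent.*

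The three finite cases of $r_n$ are familiar from inverse weighting with heavy tails. The content of the theorem is the value of $M$ after optimizing over all procedures. We note three consequences.

1. **Equal severities.** If all severities equal $\theta$, then $M_{\rm pair}=m\theta$ and $M_{\rm sign}=\lceil m/2\rceil\theta$. For $T=5$ and $\theta=1$, the rates are $n^{-1/5}$ and $n^{-1/3}$.
2. **Structural violations.** A single infinite severity makes $M_{\rm pair}$ infinite. In contrast, $M_{\rm sign}$ is infinite exactly when $\theta_t=\theta_t'=\infty$ at the same timepoint.
3. **Number partitioning.** Deciding whether the root-$n$ rate is attainable under sign preservation is NP-hard. Given positive integers $k_t$ with sum $2k$, set $\theta_t=\theta_t'=k_t/(k+1/2)$. Then $M_{\rm sign}<1$ exactly when the integers can be divided into two sets with equal sums, which is the partition problem of Karp (1972).

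The upper bounds use a betting test of the kind developed for off-policy inference by Waudby-Smith et al. (2024). Given regimes $d^+$ and $d^-$, set

$$
R=A_1R_{d^+}+(1-A_1)R_{d^-},\qquad \xi=R\{(1-e)A_1Y+e(1-A_1)(1-Y)\}-e(1-e).
$$

For $\lambda\in(0,1]$, the test rejects when $\prod_{i=1}^n(1+\lambda\xi_i)\ge1/\alpha$.

**Lemma 2.** *If $\Delta(d^+,d^-)\le0$, the rejection probability is at most $\alpha$. If both regimes are supported, the probability of not rejecting is at most*

$$
\alpha^{-1}\exp\Big(-n\lambda\big[\Delta(d^+,d^-)-\lambda-\mathbb E\{R\,(1\wedge\lambda R)\}\big]\Big).
$$

The level guarantee needs no positivity condition. Assumption 2 is used only for power.

### 4.2 A least favorable design

Fix $\eta\in(0,1]$. In the design $D_\eta$, the first treatment is a fair coin. The only covariate is $X_2\sim\mathrm{Unif}(-1,1)$, which is independent of $A_1$. For $t\in\mathcal T$,

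$$
\pi_t=\begin{cases}\tfrac12X_2^{\theta_t},&0<X_2<\eta,\\ 1-\tfrac12|X_2|^{\theta'_t},&-\eta<X_2<0,\\ \tfrac12,&\text{otherwise.}\end{cases}
$$

For a given design, let $P_\delta$ be the observed law with binary outcome and

$$
\mathbb P(Y=1\mid\bar X_T,\bar A_T)=\tfrac12+\delta A_1 .
$$

It is generated by a model in $\mathcal A(\delta)$, with $Y(\bar a)=\mathbb 1(U_Y\le1/2+\delta a_1)$ for an independent uniform $U_Y$.

**Proposition 2.** *Let $(\mathcal N,M)$ be $(\mathcal N_{\rm pair},M_{\rm pair})$ or $(\mathcal N_{\rm sign},M_{\rm sign})$. The design $D_\eta$ satisfies Assumption 2. For each $\beta>0$ there is $c>0$ such that, whenever $n\ge2$ and $0<\delta\le c\,r_n(M)$, some model in $\mathcal N$ with design $D_\eta$ has an observed law $Q$ satisfying $\mathrm{TV}(Q^n,P_\delta^n)\le\beta$. If $M=\infty$, one can take $Q=P_\delta$ for every $0<\delta\le\eta/8$.*

A fraction $1-\eta$ of subjects are in a perfectly balanced experiment, and they display the full effect $\delta$. If $\eta<1$ and $X_2$ were a baseline covariate, discarding everyone else would give the root-$n$ rate. Because $X_2$ follows the first treatment, the remaining fraction $\eta$ determines the rate.

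The model in $\mathcal N_{\rm sign}$ works as follows. A fraction $\delta$ of subjects tend to stop treatment if they start it, and to take it later if they do not. Later treatment harms them, so starting appears to help. No one else's outcome responds to treatment. However, the first treatment moves these other subjects between covariate values, which spreads the apparent benefit evenly over the population. This use of latent strata is related to bounds under truncation by death (Zhang and Rubin, 2003).

**Corollary 1.** *Take $T=2$, $\theta_2=\theta_2'=\infty$, $\eta<1$ and $\delta=\eta/8$. No identified estimand that is positive at $P_\delta$ is null preserving or sign preserving. In particular, (1) with overlap weights is not identified.*

The covariate density ratio between the arms equals one here, so common support holds. The identification claim in Theorem 1 of McClean and Díaz (2025) therefore needs further assumptions. Its proof evaluates both worlds' propensity scores along a single covariate history. The corollary also shows that incremental contrasts and overlap-weighted flip contrasts, which are positive at $P_\delta$, can be positive when no treatment helps anyone.

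## 5 Efficiency and long follow-up

The constants in Theorem 1 depend on $T$. We now determine the dependence on $T$ in two other settings.

### 5.1 An optimal sign-preserving estimand

Fix bounds $0<l_t\le u_t<1$ and a finitely supported law of $(X_1,A_1)$ with $\mathbb E\{e(1-e)\}>0$. Let $\mathcal D$ contain all designs with this baseline law, finitely supported covariates, and $l_t\le\pi_t\le u_t$ for $t\in\mathcal T$. In this subsection, estimands are functions of the observed law, and all models have designs in $\mathcal D$.

Let $P_{D,g}$ have design $D$ and a binary outcome with conditional mean $1/2+g(\bar X_T,\bar A_T)$. We call an estimand $\Psi$ *calibrated* if, for every $D\in\mathcal D$:

- the map $g\mapsto\Psi(P_{D,g})$ is differentiable at zero, with derivative $g\mapsto\mathbb E(Wg)$ for a function $W$ of $(\bar X_T,\bar A_T)$; and
- $\mathbb E(WA_1)=1$.

The second condition fixes the scale: a homogeneous effect $\delta$ of the first treatment moves $\Psi$ by $\delta+o(\delta)$. The gradient at $P_{D,0}$ is $W(Y-1/2)$, so the efficiency bound with known design is

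$$
\sigma^2(\Psi,D)=\mathbb E(W^2)/4 .
$$

For comparison, the difference in means in a balanced two-arm trial has $\sigma^2=1$.

For $b\in\{0,1\}^{\mathcal T}$, define the following functions of $X_1$:

$$
L_1(b)=e\prod_{t\in\mathcal T}l_t^{b_t}(1-l_t)^{1-b_t},\qquad
L_0(b)=(1-e)\prod_{t\in\mathcal T}u_t^{b_t}(1-u_t)^{1-b_t},\qquad
h(X_1,b)=\frac{L_1(b)}{L_1(b)+L_0(b)} .
$$

Let

$$
\kappa_{\rm sign}=\mathbb E\sum_b\frac{L_1(b)L_0(b)}{L_1(b)+L_0(b)},\qquad
\kappa_{\rm pair}=\mathbb E\,\frac{L_1(\mathbf 1)L_0(\mathbf 0)}{L_1(\mathbf 1)+L_0(\mathbf 0)} .
$$

To construct the optimal estimand, we randomly thin the later treatments. Given $Z$, draw independent binary variables $B_t$, $t\in\mathcal T$, with

$$
\mathbb P(B_t=1\mid Z)=\frac{l_tA_t}{\pi_t}\ \text{ if }A_1=1,\qquad
\mathbb P(B_t=0\mid Z)=\frac{(1-u_t)(1-A_t)}{1-\pi_t}\ \text{ if }A_1=0 .
$$

Then set

$$
W^*=\frac{A_1-\mathbb E\{h(X_1,B)\mid Z\}}{\kappa_{\rm sign}},\qquad \Psi^*=\mathbb E(W^*Y).
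$$

**Theorem 2** (Exact minimax efficiency). *Among calibrated estimands,*

$$
\min_{\Psi\text{ sign preserving}}\ \sup_{D\in\mathcal D}\sigma^2(\Psi,D)=\frac1{4\kappa_{\rm sign}},\qquad
\min_{\Psi\text{ null preserving}}\ \sup_{D\in\mathcal D}\sigma^2(\Psi,D)=\frac1{4\kappa_{\rm pair}} .
$$

*The first minimum is attained by $\Psi^*$. The second is attained by an average of $Y(\bar1)-Y(\bar0)$ with baseline weights. Moreover, for every design in $\mathcal D$ and every conditional outcome law on $[0,1]$, the estimator $\mathbb P_n\{W^*(Y-1/2)\}$ is unbiased for $\Psi^*$ with variance at most $1/(4n\kappa_{\rm sign})$.*

The estimand $\Psi^*$ is the overlap-weighted contrast for $A_1$ that adjusts for $(X_1,B)$ as though both were baseline covariates. Bugni et al. (2024) preserve signs by stratifying on the later actions themselves, when these are unconfounded given baseline covariates. Thinning makes stratification valid for our criterion under time-varying confounding.

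When $e=1/2$, $l_t=\varepsilon$ and $u_t=1-\varepsilon$, we have $4\kappa_{\rm pair}=\varepsilon^m$ and

$$
4\kappa_{\rm sign}=\{\varepsilon(1-\varepsilon)\}^{m/2}\sum_{k=0}^m\frac{\binom mk}{\cosh\{(k-\frac m2)\log\frac{1-\varepsilon}{\varepsilon}\}} .
$$

For fixed $\varepsilon<1/2$, the sum has the order of its central term, $2^m/\sqrt m$. With four timepoints and $\varepsilon=0.05$, the minimax bound is $8000$ under null preservation and about $36$ under sign preservation.

### 5.2 Sharp sample size thresholds

The next result holds separately for each design in a family. Suppose there are no baseline covariates and $A_1$ is a fair coin. Each $X_t$, $t\in\mathcal T$, is drawn independently of the past from the law of a real variable $X$, and $\pi_t=1/\{1+\exp(-X_t)\}$. Assume that $X$ is symmetric about zero and $\mathbb E|X|<\infty$. Define

$$
K_{\rm sign}=\tfrac12\,\mathbb E\log\cosh(X/2),\qquad K_{\rm pair}=\log2+2K_{\rm sign}.
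$$

**Theorem 3** (Long follow-up). *Consider causal models with this design. Fix $\delta\in(0,1/4]$, let $(\mathcal N,K)$ be $(\mathcal N_{\rm pair},K_{\rm pair})$ or $(\mathcal N_{\rm sign},K_{\rm sign})$, and let $n=n_m$ with $m\to\infty$.*

1. *If $\limsup m^{-1}\log n<K$, every level-$\alpha$ test of $\mathcal N$ has power at most $\alpha+o(1)$ against $P_\delta$.*
2. *If $\liminf m^{-1}\log n>K$, there is a level-$\alpha$ test of $\mathcal N$ whose power tends to one uniformly over $\mathcal A(\delta)$.*

If the propensity scores equal $0.05$ or $0.95$ with equal probability, the thresholds grow like $4.59^m$ and $1.51^m$. The sign-preserving test compares the regimes that treat with probabilities $\max(\pi_t,1/2)$ and $\min(\pi_t,1/2)$.

That a Kullback–Leibler divergence governs importance sampling for a given target is due to Chatterjee and Diaconis (2018). Part 1 shows that no other target or method improves the exponent.

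## 6 Discussion

Time-varying weights cannot remove the cost of positivity violations while retaining the guarantees that motivate cross-world effects. Under null preservation, a baseline-weighted contrast already attains the optimum in each of our three settings. Under sign preservation, large gains are possible because the two worlds can share the timepoints.

Our procedures use known propensity scores, as in a sequentially randomized trial. Complementary flip means are ordinary g-formulas once the unforced treatments are counted as covariates. Estimators such as those of Díaz et al. (2023) are therefore natural when the scores are unknown, but we prove no rates for that case. Theorem 2 establishes optimality only at laws with no effect, and in the worst case over designs. Theorem 3 uses symmetry and the absence of treatment feedback. The exact exponent for general designs remains open.

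# Appendix

Appendix A proves the results of Sections 2 and 3, Appendix B those of Section 4, and Appendix C those of Section 5.

## A Proofs for Sections 2 and 3

### A.1 Lemma 1

Let $Y_t$ be the outcome when treatments through time $t$ are left as observed and $d$ is followed afterwards. Then $Y_T=Y$. The structural equations give $Y_t=\Gamma_t(H_t,A_t,\zeta_t)$ for some function $\Gamma_t$, where $\zeta_t=(\underline U_{X,t+1},U_Y,\underline V_{t+1})$. By Assumption 1, $\zeta_t$ is independent of $A_t$ given $H_t$.

Put $\phi_t(a')=\mathbb E[\phi\{X_1,\Gamma_t(H_t,a',\zeta_t)\}\mid H_t]$. For $t\ge2$,

$$
\mathbb E\Big\{\frac{q_t(A_t\mid H_t)}{p_t(A_t\mid H_t)}\phi(X_1,Y_t)\,\Big|\,H_t\Big\}
=\sum_{a':\,p_t(a'\mid H_t)>0}q_t(a'\mid H_t)\phi_t(a')
\le\mathbb E\{\phi(X_1,Y_{t-1})\mid H_t\},
$$

because the right side is the same sum over both values of $a'$. Multiply by $\mathbb 1(A_1=a)R_{d,t-1}$, take expectations, and iterate from $t=T$ to $t=2$. Every step is an equality if $d$ is supported. Finally, Assumption 1 at $t=1$ gives

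$$
\mathbb E\{\mathbb 1(A_1=a)\phi(X_1,Y_1)\}=\mathbb E[p_1(a\mid X_1)\phi\{X_1,Y(d)\}].\qquad\square
$$

### A.2 Proposition 1

Let $b$ be the indicator vector of $S$. Every treatment sequence produced by $d_S^+$ is at least $(1,b)$. Since $S'\supseteq\mathcal T\setminus S$, every sequence produced by $d^-_{S'}$ is at most $(0,b)$. If $Y(\cdot)$ is nondecreasing, then

$$
Y(d_S^+)-Y(d_{S'}^-)\ge Y(1,b)-Y(0,b)\ge0 .
$$

Both inequalities reverse if $Y(\cdot)$ is nonincreasing. Multiply by $e(1-e)$ and take expectations. When $S=S'=\mathcal T$, the two regimes are $\bar1$ and $\bar0$. $\square$

## B Proofs for Section 4

### B.1 Lemma 2

Write $\Delta=\Delta(d^+,d^-)$. Apply Lemma 1 to $(1-e)Y$ under $d^+$ and to $e(1-Y)$ under $d^-$. This gives $\mathbb E\xi\le\Delta$, with equality for supported regimes. Also, $-1/4\le\xi\le R$. If $\Delta\le0$, the product $\prod_i(1+\lambda\xi_i)$ is positive with mean at most one, and Markov's inequality gives the level.

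For $z=\lambda\xi$, write $(1+z)^{-1}=1-z+z^2/(1+z)$. The last term is at most $\lambda^2$ if $z\le0$. It is at most $z\wedge z^2\le\lambda R(1\wedge\lambda R)$ if $z>0$. For supported regimes, therefore,

$$
\mathbb E(1+\lambda\xi)^{-1}\le1-\lambda\big[\Delta-\lambda-\mathbb E\{R(1\wedge\lambda R)\}\big].
$$

By Markov's inequality, the probability of not rejecting is at most $\alpha^{-1}\{\mathbb E(1+\lambda\xi)^{-1}\}^n$. Now use $1-x\le\exp(-x)$. $\square$

### B.2 A construction for lower bounds

Call a design *symmetric* if it has the following form:

- There are no baseline covariates, and $A_1$ is a fair coin.
- The vector $\mathbf X=(X_2,\dots,X_T)$ is independent of $A_1$, and its law $F$ is invariant under $x\mapsto-x$.
- Given $(\mathbf X,A_1)$, the later treatments are independent with probabilities $\pi_t(\bar X_t)$.

Write $\mu_x$ for the law of the later treatments given $\mathbf X=x$.

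**Lemma 3.** *Fix a symmetric design and a measurable function $\nu$ with values in $[0,1/2]$ such that $\delta=\int\nu\,dF\le1/4$. Let $y_x:\{0,1\}^T\to\{0,1\}$ depend measurably on $x$, and put*

$$
\operatorname{err}(x)=\mu_x\{b:y_x(1,b)=0\}+\mu_{-x}\{b:y_x(0,b)=1\}.
$$

*There is a causal model with this design in which each subject's response function $Y(\cdot)$ is constant or equals some $y_x$, and whose observed law $Q$ satisfies*

$$
\chi^2(Q,P_\delta)\le3\int\nu(x)^2\operatorname{err}(x)\,dF(x). \tag{3}
$$

*Proof.* A subject's *type* is $(\mathbf X^1,\mathbf X^0,y)$. It consists of a covariate path for each value of the first treatment, and a response function. Draw the type from the sum of the following three measures.

| Mass | Marginal of $\mathbf X^1$ | Marginal of $\mathbf X^0$ | Response $y$ |
|---|---|---|---|
| $\delta$ | $\nu(x)\,dF$ | $\nu(-x)\,dF$ | $y_{\mathbf X^1}$ |
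| $1/2$ | $\{1/2+\delta-\nu(x)\}\,dF$ | $(1/2)\,dF$ | constant $1$ |
| $1/2-\delta$ | $(1/2-\delta)\,dF$ | $\{1/2-\nu(-x)\}\,dF$ | constant $0$ |

In the first row set $\mathbf X^0=-\mathbf X^1$. In the other rows use any coupling. All entries are nonnegative, both marginals in each row have the stated mass, and each marginal column sums to $F$.

Let $U_Y$ and every $U_{X,t}$, $t\ge2$, equal the type. Set $X_t=X_t^{A_1}$ and $Y=y(\bar A_T)$. Generate treatments from uniform variables $U_{A,t}$ that are independent of one another and of the type. Assumption 1 holds, and the design is the prescribed one.

Given $(\mathbf X,A_1)$, the later treatments are independent of the type. Hence

$$
\begin{aligned}
Q\{Y=1\mid\mathbf X=x,\bar A_T=(1,b)\}&=\tfrac12+\delta-\nu(x)\{1-y_x(1,b)\},\\
Q\{Y=1\mid\mathbf X=x,\bar A_T=(0,b)\}&=\tfrac12+\nu(-x)\,y_{-x}(0,b).
\end{aligned}
$$

The $\chi^2$ divergence is the expectation of the squared difference between the regressions under $Q$ and $P_\delta$, divided by the conditional variance under $P_\delta$. That variance is at least $3/16$, and each arm has probability $1/2$. Substituting $x\mapsto-x$ in the arm $A_1=0$ gives (3), with constant $8/3$. $\square$

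We will combine (3) with the standard bound

$$
\mathrm{TV}(Q^n,P^n)\le\tfrac12\big[\exp\{n\chi^2(Q,P)\}-1\big]^{1/2}. \tag{4}
$$

### B.3 Proposition 2

**The rate.** For $M<\infty$ and $\lambda\in(0,1]$, define

$$
G(\lambda)=\int_0^1(1\wedge\lambda v^{-M})\,dv\ \ge\lambda .
$$

If $M=0$, then $G(\lambda)=\lambda$. Otherwise $G(\lambda)=\lambda^{1/M}+\lambda\int_{\lambda^{1/M}}^1v^{-M}dv$. Thus $G(\lambda)$ has order $\lambda$, $\lambda\{1+\log(1/\lambda)\}$ or $\lambda^{1/M}$ as $M<1$, $M=1$ or $M>1$.

The function $\lambda G(\lambda)$ increases continuously from $0$ to $1$. So there is a unique $\lambda_n$ solving the equation below, and the three cases give

$$
n\lambda_nG(\lambda_n)=1,\qquad G(\lambda_n)\asymp r_n(M). \tag{5}
$$

**The design.** In $D_\eta$, the inequality $\pi_t<v^{\theta_t}/C$ implies $0<X_2<v$. Likewise, $1-\pi_t<v^{\theta'_t}/C$ implies $-v<X_2<0$. Iterated expectations give $\mathbb P_{\bar a_{t-1}}(X_2\in E)\le\mathbb P(X_2\in E)$. Since also $e(1-e)=1/4$, Assumption 2 holds. The design is symmetric, with $X_t=0$ for $t>2$, and we identify $x$ with the value of $X_2$.

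**The response function.** Put $c_1(b)=\sum_{t:b_t=1}\theta_t$ and $c_0(b)=\sum_{t:b_t=0}\theta'_t$. For $0<x<\eta$,

$$
\mu_x(b)\le x^{c_1(b)},\qquad\mu_{-x}(b)\le x^{c_0(b)}.
$$

For $\mathcal N_{\rm sign}$, take

$$
y(a,b)=\mathbb 1\{c_1(b)<M\},
$$

which is nonincreasing. If $y(1,b)=0$, then $c_1(b)\ge M$. If $y(0,b)=1$, then $c_1(b)<M$, and the definition of $M_{\rm sign}$ forces $c_0(b)\ge M$. Each $b$ therefore contributes at most $x^M$ to $\operatorname{err}(x)$.

For $\mathcal N_{\rm pair}$, start from $y(a,b)=a$. If $M=c_1(\mathbf 1)$, change $y(\bar1)$ to $0$. Otherwise $M=c_0(\mathbf 0)$, and we change $y(\bar0)$ to $1$. Then $y(\bar1)=y(\bar0)$, and only the changed sequence contributes to $\operatorname{err}(x)$.

In both cases, with $y_x=y$,

$$
\operatorname{err}(x)\le2^mx^M\qquad(0<x<\eta).
$$

Constant responses satisfy both nulls, so the model in Lemma 3 belongs to $\mathcal N$.

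**The distance.** If $M<\infty$, take $\nu(x)=s\,(1\wedge\lambda_nx^{-M})\,\mathbb 1(0<x<\eta)$ with $0<s\le1/4$. The integrand defining $G$ is nonincreasing, so

$$
s\eta\,G(\lambda_n)/2\le\delta\le s\,G(\lambda_n)/2 .
$$

Since $\nu(x)x^M\le s\lambda_n$, (3) and (5) give

$$
\chi^2(Q,P_\delta)\le3\cdot2^ms\lambda_n\delta\le3\cdot2^{m-1}s^2/n .
$$

By (4), the total variation distance is at most $\beta$ for all $s\le s_0$, where $s_0\in(0,1/4]$ depends only on $T$ and $\beta$. As $s$ ranges over $(0,s_0]$, $\delta$ covers $(0,s_0\eta G(\lambda_n)/2]$. The claim follows from (5).

If $M=\infty$, take $\nu=(2\delta/\eta)\mathbb 1(0<x<\eta)$, which is at most $1/4$. Then $\operatorname{err}=0$ on $(0,\eta)$, so $Q=P_\delta$. $\square$

### B.4 Theorem 1

**Lower bounds.** The two error probabilities of any test sum to at least $1-\mathrm{TV}(Q^n,P_\delta^n)$. Apply Proposition 2 with $\eta=1$ and $\beta<1-2\alpha$, and note that $\mathcal A(\delta)$ grows as $\delta$ decreases.

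**Upper bounds.** There is nothing to prove if $M=\infty$. Otherwise, for $\mathcal N_{\rm sign}$, choose a minimizing $S$ in (2) and let $S'=\mathcal T\setminus S$. For $\mathcal N_{\rm pair}$, let $S=S'=\mathcal T$. In both cases,

$$
\sum_{t\in S}\theta_t\le M,\qquad\sum_{t\in S'}\theta'_t\le M .
$$

Use the test in Lemma 2 with $d^+=d_S^+$, $d^-=d_{S'}^-$ and $\lambda=\lambda_n$. By Proposition 1, it has level $\alpha$, and $\Delta\ge\delta/C$ on the alternative.

For $t\in S$, we have $R_{d^+,t-1}\le1/\prod_{s=2}^{t-1}p_s(A_s\mid H_s)$. Summing Assumption 2 over treatment histories gives

$$
\mathbb E\{A_1R_{d^+,t-1}\mathbb 1(\pi_t<v^{\theta_t}/C)\}\le2^{m-1}Cv. \tag{6}
$$

Because $\theta_t<\infty$, letting $v\to0$ shows that $d^+$ is supported. Each later factor of $R_{d^+}$ has conditional mean at most one, so (6) also holds with $R_{d^+}$ in place of $R_{d^+,t-1}$. The corresponding statements hold for $d^-$. In particular, $d\widetilde{\mathbb P}=R\,d\mathbb P$ defines a probability measure.

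On $\{A_1=1\}$, the inequality $R>C^mv^{-M}$ requires $\pi_t<v^{\theta_t}/C$ for some $t\in S$. The other arm is analogous. With $C_1=m2^mC$, a union bound gives

$$
\widetilde{\mathbb P}(R>C^mv^{-M})\le C_1v\qquad(0<v<1).
$$

The $(1-s)$-quantile of $R$ under $\widetilde{\mathbb P}$ is therefore at most $C_2s^{-M}$, where $C_2=C^mC_1^M\ge1$. Integrating the quantile function gives

$$
\mathbb E\{R(1\wedge\lambda R)\}\le\int_0^1(1\wedge\lambda C_2s^{-M})\,ds\le C_2G(\lambda).
$$

Take $\delta=C\{1+C_2+2\log(1/\alpha)\}\,G(\lambda_n)$. Lemma 2, the inequality $\lambda_n\le G(\lambda_n)$ and (5) bound the type II error by $\alpha$. If this $\delta$ exceeds one, the bound $\delta_n(\mathcal N)\le\delta$ holds by definition.

**Independent exogenous variables.** The upper bounds remain valid in this smaller model. For the lower bounds, keep $D_\eta$, $y$ and $\nu\le1/4$ from Section B.3. Take all exogenous variables independent, with $U_{X,2}$ uniform on $(-1,1)$ and $U_Y$ uniform on $(0,1)$. Compare

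$$
\begin{aligned}
\text{null:}\quad&X_2=(2A_1-1)U_{X,2},&&Y=\mathbb 1\big[U_Y\le\tfrac12+\nu\{(2A_1-1)X_2\}\,y(\bar A_T)\big],\\
\text{alternative:}\quad&X_2=U_{X,2},&&Y=\mathbb 1\big\{U_Y\le\tfrac12+\nu(X_2)A_1\big\}.
\end{aligned}
$$

In the first model, $Y(\bar a)=\mathbb 1\{U_Y\le1/2+\nu(U_{X,2})y(\bar a)\}$, so it belongs to $\mathcal N$. The second belongs to $\mathcal A(\int\nu\,dF)$, although its effect is not homogeneous. The two regressions differ by exactly the amounts in Lemma 3. The conditional variance under the alternative is again at least $3/16$. Thus the bound (3) and the rest of the argument apply. $\square$

### B.5 Corollary 1

By Proposition 2, $P_\delta$ is generated by a model in $\mathcal N_{\rm pair}$ and by a model in $\mathcal N_{\rm sign}$. This proves the first claim.

Effect (1) is zero in the model from $\mathcal N_{\rm pair}$. The law $P_\delta$ is also generated by the model in which $X_2$ does not respond to treatment and $Y(\bar a)=\mathbb 1(U_Y\le1/2+\delta a_1)$. There, overlap weights give $\Omega=\pi_2(1-\pi_2)/4$, and (1) equals $\delta(1-\eta)/16>0$. $\square$

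## C Proofs for Section 5

### C.1 Theorem 2

**Lower bounds.** Let $D^*\in\mathcal D$ have no later covariates, with $\pi_t=l_t$ when $A_1=1$ and $\pi_t=u_t$ when $A_1=0$. Then $\mathbb P\{\bar A_T=(a,b)\mid X_1\}=L_a(b)$. For any function $g(X_1,\bar a)$ and small $\tau>0$, the law $P_{D^*,\tau g}$ is generated by

$$
Y(\bar a)=\mathbb 1\{U_Y\le\tfrac12+\tau g(X_1,\bar a)\}.
$$

Either preservation property gives $\Psi(P_{D^*,0})=0$.

Suppose $\Psi$ is sign preserving, and take $g(X_1,a,b)=h(X_1,b)$. This is nonincreasing because $l_t\le u_t$. Differentiating at $\tau=0$ gives $\mathbb E(Wg)\le0$. Hence

$$
1=\mathbb E(WA_1)\le\mathbb E\{W(A_1-g)\}\le\big[\mathbb E(W^2)\,\mathbb E\{(A_1-g)^2\}\big]^{1/2}. \tag{7}
$$

Here

$$
\mathbb E\{(A_1-g)^2\}=\mathbb E\sum_b\{L_1(b)(1-h)^2+L_0(b)h^2\}=\kappa_{\rm sign}.
$$

Suppose instead that $\Psi$ is null preserving. Take $g(X_1,a,b)=a$, except at $\bar1$ and $\bar0$. At both of those sequences, set $g=L_1(\mathbf 1)/\{L_1(\mathbf 1)+L_0(\mathbf 0)\}$. Then $\mathbb E(Wg)=0$, and (7) holds with $\mathbb E\{(A_1-g)^2\}=\kappa_{\rm pair}$.

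**Attainment under sign preservation.** Fix any design in $\mathcal D$. For each $b$, let $\tilde d_b^+$ and $\tilde d_b^-$ start with $1$ and $0$, and treat at time $t$ with respective probabilities

$$
q_t^+=b_t+(1-b_t)\frac{\pi_t-l_t}{1-l_t},\qquad q_t^-=b_t\frac{\pi_t}{u_t}.
$$

Both regimes are supported. The first always produces a sequence at least $(1,b)$, and the second a sequence at most $(0,b)$.

The time-$t$ factor of $R_{\tilde d_b^+}$ is $A_t/\pi_t$ if $b_t=1$, and $(1-l_tA_t/\pi_t)/(1-l_t)$ if $b_t=0$. The time-$t$ factor of $R_{\tilde d_b^-}$ is $(1-A_t)/(1-\pi_t)$ if $b_t=0$, and $\{1-(1-u_t)(1-A_t)/(1-\pi_t)\}/u_t$ if $b_t=1$. Comparing with the definition of $B$, we get

$$
\mathbb P(B=b\mid Z)=\begin{cases}L_1(b)R_{\tilde d_b^+}/e,&A_1=1,\\ L_0(b)R_{\tilde d_b^-}/(1-e),&A_1=0.\end{cases}
$$

Lemma 1 now gives $\mathbb P(A_1=a,B=b\mid X_1)=L_a(b)$ and

$$
\Psi^*=\frac1{\kappa_{\rm sign}}\,\mathbb E\sum_b\frac{L_1(b)L_0(b)}{L_1(b)+L_0(b)}\{Y(\tilde d_b^+)-Y(\tilde d_b^-)\}.
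$$

The ordering of the treatment sequences shows that $\Psi^*$ is sign preserving.

The joint law just obtained also gives $h(X_1,B)=\mathbb E(A_1\mid X_1,B)$. So $A_1-h(X_1,B)$ has mean zero, and its variance and its covariance with $A_1$ both equal $\kappa_{\rm sign}$. Conditioning on $Z$ and using Jensen's inequality yields

$$
\mathbb EW^*=0,\qquad\mathbb E(W^*A_1)=1,\qquad\mathbb E\{(W^*)^2\}\le1/\kappa_{\rm sign}.
$$

The weight $W^*$ does not involve $Y$, so $\Psi^*(P_{D,g})=\mathbb E(W^*g)$. Thus $\Psi^*$ is calibrated and attains the bound. The statement about the estimator follows from $\mathbb EW^*=0$ and $|Y-1/2|\le1/2$.

**Attainment under null preservation.** Put $\omega=L_1(\mathbf 1)L_0(\mathbf 0)/\{L_1(\mathbf 1)+L_0(\mathbf 0)\}$, which vanishes when $e\in\{0,1\}$. By Lemma 1, the null-preserving estimand $\mathbb E[\omega\{Y(\bar1)-Y(\bar0)\}]/\kappa_{\rm pair}$ equals $\mathbb E(WY)$, where

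$$
W=\frac{\omega}{\kappa_{\rm pair}}\cdot\frac{\mathbb 1(\bar A_T=\bar1)-\mathbb 1(\bar A_T=\bar0)}{\prod_{t=1}^Tp_t(A_t\mid H_t)} .
$$

Lemma 1 also gives $\mathbb E(WA_1)=1$. The product in the denominator is at least $L_1(\mathbf 1)$ on $\{\bar A_T=\bar1\}$, and at least $L_0(\mathbf 0)$ on $\{\bar A_T=\bar0\}$. Therefore

$$
\mathbb E(W^2)\le\kappa_{\rm pair}^{-2}\,\mathbb E\Big[\mathbb 1(\omega>0)\,\omega^2\Big\{\frac1{L_1(\mathbf 1)}+\frac1{L_0(\mathbf 0)}\Big\}\Big]=\frac1{\kappa_{\rm pair}}.\qquad\square
$$

### C.2 Theorem 3

**Part 1.** The design is symmetric in the sense of Section B.2. For $\mathcal N_{\rm sign}$, define

$$
s_x(b)=\sum_{t:x_t<0}|x_t|\,(b_t-\tfrac12),\qquad y_x(a,b)=\mathbb 1\{s_x(b)<0\},\qquad J(x)=\sum_{t:x_t<0}\log\cosh(x_t/2).
$$

Each $y_x$ is nonincreasing. Under $\mu_x$, the coordinate $b_t$ equals one with probability $\exp(x_t/2)/\{2\cosh(x_t/2)\}$. Hence

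$$
\int\exp(s_x)\,d\mu_x=\int\exp(-s_x)\,d\mu_{-x}=\exp\{-J(x)\}.
$$

Markov's inequality gives $\operatorname{err}(x)\le2\exp\{-J(x)\}$.

For $\mathcal N_{\rm pair}$, take $y_x(a,b)=a\,\mathbb 1(b\ne\mathbf 1)$ and $J(x)=\sum_t\log\{1+\exp(-x_t)\}$. Then $\operatorname{err}(x)=\exp\{-J(x)\}$.

In both cases $J(\mathbf X)/m\to K$ in probability. This follows from the law of large numbers, symmetry, and the identity

$$
\log\{1+\exp(-x)\}=\log2-x/2+\log\cosh(x/2).
$$

Choose $\gamma>0$ with $\limsup m^{-1}\log n<K-\gamma$, and let $E_m=\{x:J(x)\ge m(K-\gamma)\}$. For large $m$, the function $\nu=\delta\mathbb 1_{E_m}/F(E_m)$ is at most $1/2$. Lemma 3 then gives a model in $\mathcal N$ with

$$
\chi^2(Q,P_\delta)\le\tfrac32\exp\{-m(K-\gamma)\}=o(1/n).
$$

By (4), $\mathrm{TV}(Q^n,P_\delta^n)\to0$, which proves Part 1.

**Part 2.** For $\mathcal N_{\rm pair}$, use the regimes $\bar1$ and $\bar0$. For $\mathcal N_{\rm sign}$, let $d^+$ and $d^-$ start with $1$ and $0$ and treat with probabilities $\max(\pi_t,1/2)$ and $\min(\pi_t,1/2)$, using the same uniforms $V_t$. With $b_t=\mathbb 1(V_t\le1/2)$, their sequences are at least $(1,b)$ and at most $(0,b)$, respectively. The vector $b$ is independent of the structural model.

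In both cases the regimes are supported. The argument of Proposition 1 gives $\Delta\le0$ on $\mathcal N$ and $\Delta\ge\delta/4$ on $\mathcal A(\delta)$.

Under $d\widetilde{\mathbb P}=R\,d\mathbb P$ and given $A_1$, the variable $\log R$ is a sum of $m$ iid integrable terms. For the static regimes, their mean is $\mathbb E\log\{1+\exp(-X)\}=K_{\rm pair}$. For the other pair, their mean in the arm $A_1=1$ is

$$
\mathbb E\big[-\tfrac12\log\{4\pi_t(1-\pi_t)\}\,\mathbb 1(X_t<0)\big]=\mathbb E\{\log\cosh(X/2)\,\mathbb 1(X<0)\}=K_{\rm sign},
$$

and symmetry gives the same value in the other arm. Thus $m^{-1}\log R\to K$ in $\widetilde{\mathbb P}$-probability.

Choose $\gamma>0$ with $K+\gamma<\liminf m^{-1}\log n$, and put $\lambda=\exp\{-m(K+\gamma)\}$. Then

$$
\lambda\to0,\qquad n\lambda\to\infty,\qquad\mathbb E\{R(1\wedge\lambda R)\}=\int(1\wedge\lambda R)\,d\widetilde{\mathbb P}\to0 .
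$$

These quantities do not depend on the outcome model. Lemma 2 therefore gives level $\alpha$ and power tending to one uniformly over $\mathcal A(\delta)$. $\square$
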